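# ON THE POWER OF GOODNESS-OF-FIT TESTS BASED ON ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

We consider testing that a nondecreasing regression function equals a given $\lambda_0$, from $n$ equispaced observations with Gaussian errors of known variance. The derivative $\lambda_0'$ is assumed positive and Hölder of order greater than $1/2$. We find the exact asymptotic worst-case power of the likelihood ratio test over all monotone alternatives at a given empirical $\mathbb L_2$-distance. The critical distance is of order $n^{-8/21}$, staircases are least favorable, and the limit involves $\zeta(7/2)$. We also study the tests based on the $\mathbb L_p$-error of the isotonic estimator, for $1\le p<5/2$ and Hölder order greater than $3/4$. By computing their limiting power against certain sinusoidal alternatives, we show that their critical distance is at least of order $n^{-10/27}$. A binned chi-square test reaches $n^{-2/5}$, so none of these tests is rate optimal.

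**1. Introduction.** Isotonic regression yields two natural tests of $\lambda=\lambda_0$ against the alternative that $\lambda$ is monotone, and neither needs a bandwidth. One is the likelihood ratio test, whose use under order restrictions goes back to Bartholomew [1]. The other rejects when the $\mathbb L_p$-distance between the monotone estimator and $\lambda_0$ is large. Calibrating the second test is the stated purpose of the central limit theorem of Durot [5]. That theorem settles the level of the test, but does not say which alternatives it detects.

For strictly monotone $\lambda_0$, power has been studied by Durot and Tocquet [6] for the $\mathbb L_1$-distance, and by Han, Sen and Shen [8] for the likelihood ratio. Both papers obtain detection at distance $n^{-5/12}$ along sufficiently regular local alternatives. Moreover, [8] reduces the power of the likelihood ratio test under a general convex constraint to the shift in the mean of the statistic. Wei, Wainwright and Guntuboyina [13] prove that this test is rate optimal over the whole monotone cone when the null is constant. To our knowledge, its separation rate over the whole cone was not known at a strictly monotone null.

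We determine this rate, together with the limiting worst-case power (Theorem 1). The rate is $n^{-8/21}$, which lies strictly between the estimation rate $n^{-1/3}$ and the rate $n^{-2/5}$ of a binned chi-square test. We then prove that the tests of [5] are worse by a further power of $n$: they need a separation of order at least $n^{-10/27}$ (Theorem 2).

The exponents arise as follows. Measure lengths and heights in units of $n^{-1/3}$, so that each statistic is an integral over about $n^{1/3}$ units with fluctuations of order $n^{1/6}$. Monotonicity allows a perturbation whose period and amplitude are both of order $\delta\ll1$. The likelihood ratio sees it only through the unusually short constant pieces of the estimator, and its mean moves by $\delta^{7/2}$ per unit length. For the $\mathbb L_p$-error, the terms of order $\delta^{7/2}$ and $\delta^4$ both vanish. What remains is a dilation of Chernoff's distribution by a relative amount of order $\delta^{9/2}$. The critical values of $\delta$ are therefore $n^{-1/21}$ and $n^{-1/27}$.

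Section 2 contains the two theorems. Section 3 compares the tests and treats non-Gaussian errors. The proofs occupy Sections 4 to 6.

**2. Main results.** We observe $y=\theta+\xi\in\mathbb R^n$, where $\xi$ is standard Gaussian and $\theta$ belongs to the cone $\mathcal K$ of nondecreasing vectors. Any other known variance reduces to this case by scaling. The null hypothesis is $\theta=\theta^0$, where $\theta^0_i=\lambda_0(i/n)$. The following is assumed throughout.

(A) $\lambda_0$ is differentiable on $[0,1]$, $\inf\lambda_0'>0$, and $\lambda_0'$ is Hölder of some order $\nu\in(1/2,1]$.

We write $\|\cdot\|$ for the Euclidean norm and $\hat\theta=\Pi(y)$ for the projection of $y$ onto $\mathcal K$. We fix $\alpha\in(0,1)$ and set $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard Gaussian distribution function.

DEFINITION 1. The *uniform power* of a test at distance $\rho$ is the infimum of its rejection probability over all $\theta\in\mathcal K$ with $\|\theta-\theta^0\|^2\ge n\rho^2$.

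No smoothness or boundedness is imposed on the alternatives. The likelihood ratio test rejects when
$$T(y)=\|y-\theta^0\|^2-\|y-\Pi(y)\|^2$$
exceeds the $(1-\alpha)$-quantile of its null distribution.

Let $W$ and $W'$ be independent two-sided standard Brownian motions. Let $Z$ be the slope at zero of the greatest convex minorant of $W(u)+u^2/2$, and let $Z_r$ be the same functional of $rW+\sqrt{1-r^2}\,W'$. Set
$$A=\int_0^1\lambda_0'(t)^{2/3}dt,\qquad \tau^2=4\int_0^1\mathbb E(ZZ_r)\,dr,\qquad \kappa=4\,\zeta(7/2)\Big(\frac3{\pi^2}\Big)^{7/4}.$$
The Wiener chaos expansion of $Z$ shows that $0<\tau<\infty$.

The *staircase of size* $\rho$ is defined as follows. Cut $\{1,\dots,n\}$ from left to right into intervals, the one starting at $i$ having $\lceil(12/A)^{1/2}n\rho\,\lambda_0'(i/n)^{-2/3}\rceil$ points, and the last being truncated. Then replace $\theta^0$ by its average on each interval.

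THEOREM 1. *Assume* (A)*, let $R>0$ and $\rho=Rn^{-8/21}$. The uniform power of the likelihood ratio test at distance $\rho$ converges to*
$$\Phi\Big(\frac{\kappa R^{7/2}}{\tau A^{5/4}}-z_\alpha\Big).\tag{1}$$
*The staircase $\theta$ of size $\rho$ satisfies $\|\theta-\theta^0\|^2\sim n\rho^2$, and the power against it also converges to* (1).

Next, let $\hat\lambda_n(t)=\hat\theta_{\lceil nt\rceil}$ and
$$J_p(y)=n^{p/3}\int_0^1|\hat\lambda_n(t)-\lambda_0(t)|^p\,dt .$$

THEOREM 2. *Assume* (A)*. Let $p\in[1,5/2)$, $R>0$, $0<\beta<\inf\lambda_0'$ and $\rho=Rn^{-10/27}$. There are phases $\varphi_n$ such that the increasing vectors*
$$\theta_i=\lambda_0(i/n)+\rho\sin\Big(\frac{\beta i}{n\rho}+\varphi_n\Big)\tag{2}$$
*satisfy, in probability,*
$$n^{1/6}\big(J_p(\theta+\xi)-J_p(\theta^0+\xi)\big)\to\Delta_p:=\frac{pR^{9/2}}{4\beta^{5/2}}\,\mathbb E|Z|^p\int_0^1\lambda_0'(t)^{1+p/3}dt .$$

Suppose that $\nu>3/4$. By Theorems 2 and 5 of [5] and the last paragraph of its Section 2, $n^{1/6}(J_p-m_p)$ converges under the null to $\mathcal N(0,\sigma_p^2)$, for constants $m_p,\sigma_p$ given there. The $\mathbb L_p$-test proposed in [5] rejects when $n^{1/6}(J_p-m_p)/\sigma_p>z_\alpha$. By Theorem 2, its power against (2) tends to
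$$\Phi(\Delta_p/\sigma_p-z_\alpha).\tag{3}$$
Thus $10/27$ is the exact exponent along (2). We do not prove that a separation of this order suffices uniformly over $\mathcal K$. The corresponding part of Theorem 1 uses the convexity of $T$.

**3. Applications.**

3.1. *Comparison of the tests.* The following benchmark is of a classical type; see [9]. We prove it because our alternatives are unbounded.

PROPOSITION 1. *Assume* (A)*. There is a binned chi-square test of level $\alpha$ whose uniform power at distance $\rho_n$ tends to one whenever $n^{2/5}\rho_n\to\infty$.*

The uniform power is nondecreasing in $\rho$, and (2) satisfies $\|\theta-\theta^0\|^2\sim n\rho^2/2$. Letting $R$ tend to zero or infinity in (1) and (3) therefore gives a strict ranking.

COROLLARY 1. *Assume* (A).

(i) *If $n^{-2/5}\ll\rho_n\ll n^{-8/21}$, the uniform power of the chi-square test tends to one, while that of the likelihood ratio test is at most $\alpha+o(1)$.*

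(ii) *If $\nu>3/4$ and $n^{-8/21}\ll\rho_n\ll n^{-10/27}$, the uniform power of the likelihood ratio test tends to one, while that of the $\mathbb L_p$-test is at most $\alpha+o(1)$ for every $p\in[1,5/2)$.*

3.2. *Non-Gaussian errors.* For bounded alternatives, normality is not essential.

PROPOSITION 2. *Assume* (A)*, and let the $\xi_i$ be i.i.d. with mean zero, variance one and a finite sixth moment. Theorem 1 remains true for the same statistic and critical value, provided Definition 1 is restricted to $\|\theta\|_\infty\le B$ for a fixed $B\ge\sup|\lambda_0|$.*

**4. Proof of Theorem 1.** The letters $c,C$ denote positive constants that do not depend on $n$ or on the alternative. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We set
$$d=n^{-1/3},\quad \eta=(\log n)^{-3},\quad L=\lfloor\eta n^{2/3}\rfloor,\quad M=\lceil n^{2/3}\log n\rceil,\quad y^0=\theta^0+\xi .$$

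We begin with the inequality that identifies the least favorable alternatives. Among functions with a given mean square and a given lower bound on the slope, the sawtooth minimizes a whole family of energies. Treating such a family through its extreme members is in the spirit of Cohn and Kumar [4]. The pairing of maxima with minima used below is the "elder rule" of persistent homology.

LEMMA 1. *Let $q(\omega)=\int(\omega^2+m^2)^{-1}\mu(dm)$, where $\mu$ is a finite measure with compact support in $(0,\infty)$, and let $s>0$. The function*
$$\Psi_s(V)=2\sum_{k\ge1}\frac{3V}{\pi^2k^2}\,q\Big(\frac{\pi ks}{\sqrt{3V}}\Big),\qquad \Psi_s(0)=0,$$
*is convex. Let $g(x)=\sum_\omega g_\omega e^{i\omega x}$ be real, periodic, continuous and piecewise affine, with $g'\ge-s$ and mean square $V$. Then*
$$\sum_\omega q(\omega)|g_\omega|^2\ge\Psi_s(V).$$

PROOF. By linearity and scaling, we may take $s=1$, $q(\omega)=(\omega^2+m^2)^{-1}$ and $V>0$. Then
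$$\Psi(V)=2\sum_{k\ge1}\frac{x_k^2}{1+m^2x_k},\qquad x_k=\frac{3V}{\pi^2k^2}.$$
This function is convex, with $0<\Psi'<m^{-2}$ on $(0,\infty)$. It equals $\sum q(\omega)|g_\omega|^2$ for the centered sawtooth with slope $-1$ and period $\sqrt{12V}$. Let $v\mapsto c_1v-c_0$ be its tangent at $V$, so that $c_0\ge0$ and $c_2:=1-c_1m^2>0$.

Let $w$ be the periodic solution of $w'+mw=g$, and let $\langle\cdot\rangle$ denote the mean over a period. Then $\sum q(\omega)|g_\omega|^2=\langle w^2\rangle$, so we must show that
$$\langle w^2-c_1g^2+c_0\rangle=\langle c_2w^2+c_0-c_1w'^2\rangle\ge0.\tag{4}$$
This holds when $g$ is any centered sawtooth of slope $-1$, by the tangent inequality. It remains true if a constant is added to that sawtooth, because $c_2>0$. We reduce the general case to this one.

The function $w$ is $C^1$, has finitely many intervals of monotonicity per period, and satisfies $w''+mw'\ge-1$. We may assume it is not constant. Let $z$ solve $z''+mz'=-1$ with $z(0)=z'(0)=0$. Its ascending and descending speeds $v_+(x)$ and $v_-(x)$ at height $-x$ are increasing in $x$, and are determined by
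$$\int_0^{v_\pm(x)}\frac{u\,du}{1\pm mu}=x .$$

View $w$ as a function on a circle. Take a regular level $a\in(\min w,\max w)$ and a component of $\{w>a\}$, on which $w$ has maximum $b$. From each endpoint, move uphill to the nearest critical point, whose height is at most $b$. Integrating $w''+mw'\ge-1$ along this stretch shows that $|w'|\le v_+(b-a)$ at the left endpoint and $|w'|\le v_-(b-a)$ at the right one.

Intervals on which $w$ is constant contribute nonnegatively to the second mean in (4). Change variables on the other intervals, and note that $(c_2a^2+c_0)/v-c_1v$ decreases in $v$. The integral over a period is then at least
$$\int\sum_{\text{components of }\{w>a\}}\ \sum_\pm\Big[\frac{c_2a^2+c_0}{v_\pm(b-a)}-c_1v_\pm(b-a)\Big]da.\tag{5}$$

As $a$ decreases, components appear at local maxima and then merge. At each merger, let one component with the highest maximum survive, and let the last component end at $\min w$. This gives finitely many intervals $(a_j,b_j)$ such that the maxima of the components at level $a$ are the $b_j$ with $a_j<a<b_j$.

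Hence (5) is the sum over $j$ of the integrals of $c_2w_j^2+c_0-c_1w_j'^2$, where $w_j$ is the arc of $b_j+z$ lying above $a_j$. The periodic extension of $w_j$ is continuous, and $w_j'+mw_j$ is a sawtooth of slope $-1$ plus a constant. Each term is therefore nonnegative. □

We next recall some facts on isotonic regression; see [11, 12]. The vector $\hat\theta$ is the left slope of the greatest convex minorant of $S_k=\sum_{i\le k}y_i$, and
$$\hat\theta_k=\max_{u\le k}\min_{v\ge k}\bar y_{[u,v]}=\min_{v\ge k}\max_{u\le k}\bar y_{[u,v]},$$
where bars denote averages. The map $\Pi$ is a contraction in both the Euclidean and the supremum norms. We call the maximal intervals on which $\hat\theta$ is constant *blocks*. For almost every $y$, the Jacobian of $\Pi$ is the orthogonal projection $P_y$ that averages over each block. The function $T$ is convex, with $\nabla T(y)=2(\Pi(y)-\theta^0)$.

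For $\theta\in\mathcal K$, $k\le v$ and $x>0$, the max–min formula and Doob's inequality for reverse martingales give
$$\hat\theta_k\le\theta_v+\max_{u\le k}\bar\xi_{[u,v]},\qquad \mathbb P\Big(\max_{u\le k}\bar\xi_{[u,v]}>x\Big)\le e^{-(v-k+1)x^2/2}.\tag{6}$$
A symmetric lower bound holds.

LEMMA 2. *Suppose that $\|\theta-\theta^0\|_\infty\le d$ and that the increments of $\theta$ are at least $c/n$.*

(i) *The variables $(\hat\theta_k-\theta_k^0)/(d+(k\wedge(n+1-k))^{-1/2})$ have uniformly sub-Gaussian tails.*

(ii) *Outside an event of negligible probability, all blocks have length at most $M$, and each $\hat\theta_k$ equals the value at $k$ of the isotonic regression of $(y_i)_{|i-k|\le M}$.*

(iii) *The null bias $B^0=\mathbb E\Pi(y^0)-\theta^0$ satisfies $\|B^0\|^2\le C\log n$.*

PROOF. For (i), use (6) with $v-k=(n-k)\wedge\lfloor n^{2/3}\rfloor$, and its symmetric version.

On a block, the average of $y$ over the first half is at least that over the second half. For a given interval of length $\ell>M$, this has probability at most $\exp(-c\ell^3/n^2)$. A union bound proves the first claim in (ii). The second follows because a face of the minorant remains a face when the data are restricted to a window containing it.

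For (iii), let $M<k\le n-M$. If $\theta^0$ is replaced by its tangent at $k$, the local regression in (ii) is unbiased by symmetry. Contraction in the supremum norm then gives $|B^0_k|\le C(M/n)^{1+\nu}$. Since $\nu>1/2$, these indices contribute $o(1)$. By (i), the others contribute $O(\log n)$. □

The next lemma is the source of the exponent in Theorem 1.

LEMMA 3. *Let $\theta\in\mathcal K$, $2M\le i\le n-2M$ and $b\in[c,C]$. Assume that*
$$|\theta_k-\theta_i-b(k-i)/n|\le C\eta d\qquad\text{for }|k-i|\le2M .$$
*Then, uniformly in these quantities and in $1\le\ell\le L$,*
$$\mathbb P_\theta\big((i,i+\ell]\text{ is a block}\big)=(1+o(1))\,\frac{b}{n\sqrt{2\pi\ell}} .$$

PROOF. Assume $\theta_i=0$ and put $j=i+\ell$. Almost surely, $(i,j]$ is a block if and only if all other points $(k,S_k)$ lie above the line through $(i,S_i)$ and $(j,S_j)$. The average of $y$ on $(i,j]$, the centered data on $(i,j]$, and the data on the two sides are independent. The probability is thus
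$$\pi_\ell\int\sqrt{\frac{\ell}{2\pi}}\,e^{-\ell(a-\bar\theta)^2/2}\,G_-(a)G_+(a)\,da.\tag{7}$$
Here $\bar\theta$ is the average of $\theta$ on $(i,j]$, $\pi_\ell$ is the probability that $S$ stays above its chord between $i$ and $j$, and
$$G_+(a)=\mathbb P\Big(\sum_{j<k\le v}(y_k-a)>0\ \ \forall v>j\Big),\qquad G_-(a)=\mathbb P\Big(\sum_{u<k\le i}(a-y_k)>0\ \ \forall u<i\Big).$$

Consider $\pi_\ell$ first. Exactly one cyclic shift of the centered noise gives a positive bridge, by Sparre Andersen's argument. Positivity therefore has probability $1/\ell$. Given positivity, the maximum of the bridge is distributed as its unconditional range, which has mean $O(\sqrt\ell)$. The drift is convex, so $\pi_\ell\le1/\ell$. The oscillation of $\theta$ on $(i,j]$ is $O(\eta d)$. A Gaussian change of measure, summation by parts and Jensen's inequality then give
$$\ell\pi_\ell\ge\exp(-C\eta d\sqrt\ell-C\eta^2d^2\ell)=1-o(1).$$

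To evaluate the integral, introduce the nondecreasing function
$$G(x)=\mathbb P\Big(\sum_{k=1}^v\big(\xi_k+x+b(k-\tfrac12)/n\big)>0\ \ \forall v\ge1\Big).$$
The two-sided walk with increments $\xi_k+b(k-\frac12)/n-a$, $k\in\mathbb Z$, has its minimum at $v$ with probability $G(bv/n-a)G(a-bv/n)$. Summing over $v$ and integrating over $a\in[0,b/n]$ yields
$$\int G(x)G(-x)\,dx=b/n.\tag{8}$$

A Gaussian walk with constant drift $\mu\ge0$ stays positive for $m$ steps with probability at most $C(\mu+m^{-1/2})$. Indeed, this probability decreases in $m$ and equals the probability of a record at time $m$. The expected number of records before $m$ is at most a constant times the expected maximum up to $m$. Taking $m\asymp n^{2/3}$, we get
$$G(x)\le Cd\log n\qquad\text{for }x\le d\log n.\tag{9}$$

Let $a_n=c'd\log n$, with $c'$ small. For $|a|>a_n$, the constraint at step $\lfloor n^{2/3}\rfloor$ alone shows that $G_-(a)G_+(a)$ and $G(a)G(-a)$ are at most $\exp(-ca^2/d^2)$. This range is negligible in both (7) and (8).

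Now let $|a|\le a_n$. Since $\theta$ is monotone, each walk has mean at least $cvd\log n$ after $v\ge M$ steps. The constraints beyond step $M$ therefore fail with negligible probability. Comparing drifts over the first $M$ steps gives, up to negligible terms,
$$G(\mp a-C\eta d)\le G_\pm(a)\le G(\mp a+C\eta d).$$
By monotonicity and (9), these shifts change the integral over $[-a_n,a_n]$ by at most $C\eta d\,(d\log n)^2=o(1/n)$. The exponential in (7) is $1-o(1)$ on this range, so (8) completes the proof. □

We now prove the theorem. Write $h=\theta-\theta^0$.

• *Step* 1. We show that
$$n^{-1/6}\big(T(y^0)-\mathbb ET(y^0)\big)\to\mathcal N(0,\tau^2A)\quad\text{in distribution.}\tag{10}$$
Theorem 3.1 of [8] bounds the total variation distance between the standardized $T(y^0)$ and $\mathcal N(0,1)$ by
$$8\big(\mathbb E\|\Pi(y^0)-\theta^0\|^2\big)^{1/2}\big/\|\mathbb EP_{y^0}\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The numerator is $O(n^{1/6})$ by Lemma 2(i). Each row of $\mathbb EP_{y^0}$ is a probability vector, with almost all its mass on $2M+1$ entries by Lemma 2(ii). The denominator is thus at least $cn/M$, and the bound tends to zero.

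Let $\xi^r$ be a copy of $\xi$ whose coordinates have correlation $r$ with those of $\xi$. The Gaussian covariance identity gives
$$\operatorname{var}T(y^0)=4\int_0^1\sum_k\mathbb E\big[(\Pi(\theta^0+\xi)-\theta^0)_k\,(\Pi(\theta^0+\xi^r)-\theta^0)_k\big]dr .$$
If $k/n\to t\in(0,1)$, the two rescaled partial sum processes converge jointly to correlated Brownian motions with parabolic drift. By the usual pointwise argument [2], $n^{1/3}$ times the pair of errors converges in distribution to $\lambda_0'(t)^{1/3}(Z,Z_r)$. Lemma 2(i) supplies uniform integrability and bounds the boundary contribution by $O(\log n)$. Hence $\operatorname{var}T(y^0)\sim\tau^2An^{1/3}$, which proves (10).

• *Step* 2. As in [8], we reduce the problem to a mean shift. Let
$$D(h)=\mathbb E\big[T(y^0+h)-T(y^0)-\langle\nabla T(y^0),h\rangle\big].$$
The Gaussian Poincaré inequality gives $\operatorname{var}(T(y^0+h)-T(y^0))\le4\|h\|^2$. By Lemma 2(iii), $|\langle B^0,h\rangle|\le C\|h\|\sqrt{\log n}$. Therefore, uniformly for $\|h\|^2=O(n^{5/21})$,
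$$T(y^0+h)=T(y^0)+D(h)+o_{\mathbb P}(n^{1/6}).\tag{11}$$
Since $\Pi$ is piecewise linear, Taylor's formula gives
$$D(h)=2\int_0^1(1-t)\,\mathbb E\|P_{y^0+th}h\|^2dt.\tag{12}$$
A block $(i,i+\ell]$ contributes $(h_{i+1}+\dots+h_{i+\ell})^2/\ell$ to the squared norm. In view of Lemma 3, we set
$$e_i(h)=\frac1{\sqrt{2\pi}}\sum_{\ell=1}^L\ell^{-3/2}(h_{i+1}+\dots+h_{i+\ell})^2 .$$

In Steps 3 to 5 we prove that, uniformly over $\theta\in\mathcal K$ with $\|h\|^2=n\rho^2$,
$$D(h)\ge(1-o(1))\,\kappa R^{7/2}A^{-3/4}n^{1/6}.\tag{13}$$
In doing so we may assume that $D(h)\le Cn^{1/6}$.

• *Step* 3. We discard the regions where $h$ is too large for Lemma 3. This requires two rough lower bounds on $D(h)$.

Adding a convex sequence to $S$ preserves every vertex of its minorant. Hence adding an element of $\mathcal K$ to $y$ refines the partition into blocks. For $t\le1/2$, the vector $y^0+th$ is the sum of $\theta^0/2+\xi$ and $(1/2-t)\theta^0+t\theta\in\mathcal K$. So (12) and Lemma 3, applied to $\theta^0/2$, give
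$$D(h)\ge\frac34\,\mathbb E\|P_{\theta^0/2+\xi}\,h\|^2\ge\frac cn\sum_{2M\le i\le n-2M}e_i(h).\tag{14}$$

Next, $T$ is convex with a $2$-Lipschitz gradient, so $D(h)\ge\mathbb E\|\Pi(y^0+h)-\Pi(y^0)\|^2$. The vector $B=\mathbb E\Pi(y^0+h)-\theta^0$ therefore satisfies $\|B\|^2\le2D(h)+C\log n$. Apply (6) with $k=v-\min(\lfloor v/2\rfloor,\lfloor n^{2/3}\rfloor)$ to get
$$-h_v\le|B_k|+C(d+v^{-1/2}).$$
The map $v\mapsto k$ is at most two-to-one, and a symmetric bound holds for $h_v$. Hence, for every set $E$ of indices,
$$\sum_{v\in E}h_v^2\le C\big(D(h)+\log n+|E|d^2\big).\tag{15}$$

Cut $\{1,\dots,n\}$ into cells of lengths between $3M$ and $4M$. Call a cell *rough* if it is among the first two or the last two, or if it contains an index $k$ with $|h_k|>\eta d$. Call a cell *good* if neither it nor a neighbor is rough.

The increments of $h$ are at least $-C/n$. If $|h_k|>\eta d$, then $h$ keeps its sign and exceeds $\eta d/2$ in absolute value on $cL$ consecutive indices on one side of $k$. This gives $\sum_{|i-k|\le L}e_i(h)\ge c\eta^{9/2}n$. By (14), there are at most $4+C\eta^{-9/2}D(h)$ rough cells. Let $E$ be the union of the cells that are not good and of their neighbors. Then (15) yields
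$$\sum_{v\in E}h_v^2\le n^{1/6}(\log n)^C=o(n\rho^2).\tag{16}$$

• *Step* 4. We localize to the good cells. Choose weights $\chi_I\ge0$, indexed by the cells, with $\sum_I\chi_I^2=1$. We require that $\chi_I$ have increments $O(n^{-2/3})$ and vanish at distance more than $n^{2/3}$ from $I$. Let $I^+$ be $I$ enlarged by $2\lceil n^{2/3}\rceil$ points on each side, and let $b_I=\lambda_0'(i/n)$ for some $i\in I$.

If $I$ is good, Lemma 3 applies to $\theta^0+th$ at every $i\in I^+$, for all $t\in[0,1]$. By (12),
$$D(h)\ge\frac{1-o(1)}n\sum_i\lambda_0'(i/n)\,e_i(h),$$
where $i$ runs over the union of these $I^+$.

Write $H_\ell=h_{i+1}+\dots+h_{i+\ell}$. Summation by parts gives
$$\Big|\sum_{k=i+1}^{i+\ell}\chi_I(k)h_k-\chi_I(i)H_\ell\Big|\le Cn^{-2/3}\Big(\ell|H_\ell|+\sum_{u<\ell}|H_u|\Big).$$
By the Cauchy–Schwarz inequality, it follows that $e_i(\chi_Ih)\le(\chi_I(i)+C\eta)^2e_i(h)$. Each $i$ lies in at most two sets $I^+$, so
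$$D(h)\ge(1-o(1))\sum_{I\text{ good}}\frac{b_I}n\sum_{i\in I^+}e_i(\chi_Ih).\tag{17}$$

For good $I$, extend $\chi_Ih$ periodically from $I^+$. This does not change the inner sum in (17). Let $g_I$ be the piecewise affine interpolant of the extension, and $V_I$ its mean square. Since $|h|\le\eta d$ on $I^+$, we have $g_I'\ge-s_I$ with $s_I=(1+o(1))b_I/n$.

The difference $\|\chi_Ih\|^2-|I^+|V_I$ is one sixth of the sum of the squared increments of $\chi_Ih$. These increments are $O(d)$ and their absolute values sum to $O(M/n)$. Together with (16), this gives
$$\sum_{I\text{ good}}|I^+|V_I\ge(1-o(1))\,n\rho^2.\tag{18}$$

• *Step* 5. We apply Lemma 1. The quadratic form $\sum_ie_i$ has Fourier multiplier
$$Q(\omega)=\frac1{\sqrt{2\pi}}\sum_{\ell=1}^L\ell^{-3/2}\frac{1-\cos\ell\omega}{1-\cos\omega},\qquad|\omega|\le\pi .$$
Everywhere, $Q(\omega)\ge c\min(L,1/|\omega|)^{3/2}$. Since $\int_0^\infty(1-\cos u)u^{-3/2}du=\sqrt{2\pi}$, we also have $Q(\omega)\sim2|\omega|^{-3/2}$ uniformly for $n^{-0.66}\le|\omega|\le n^{-0.4}$. Put
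$$q(\omega)=\frac{2\sqrt2}\pi\int_{m_1}^{m_2}\frac{m^{-1/2}\,dm}{\omega^2+m^2},\qquad m_1=n^{-0.65},\quad m_2=n^{-0.5}.$$
Integration over $(0,\infty)$ would give exactly $2|\omega|^{-3/2}$. Hence
$$q(\omega)\le\min\big(2|\omega|^{-3/2},\ Cm_1^{-3/2},\ Cm_2^{1/2}\omega^{-2}\big).$$
These bounds show that $q\le(1+o(1))Q$ uniformly on $[-\pi,\pi]$. Moreover, $q(\omega)\sim2|\omega|^{-3/2}$ when $|\omega|\asymp n^{-13/21}$.

Affine interpolation sends a discrete Fourier coefficient at $\omega$ to the frequencies $\omega+2\pi k$, with nonnegative factors that sum to one. As $q$ decreases in $|\omega|$, Lemma 1 gives
$$\sum_{i\in I^+}e_i(\chi_Ih)\ge(1-o(1))\,|I^+|\,\Psi_{s_I}(V_I).$$

Let $V_I^*=\rho^2b_I^{2/3}/A$, so that $s_I/\sqrt{V_I^*}\asymp n^{-13/21}$. By dominated convergence, for each $x>0$ and uniformly in $I$,
$$\Psi_{s_I}(xV_I^*)\sim\kappa s_I^{-3/2}(xV_I^*)^{7/4}.$$
These functions of $x$ are convex, so after normalization their tangents at $x=1$ converge too. Consequently, whatever the value of $V_I$,
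$$\frac{b_I}n\Psi_{s_I}(V_I)\ge\kappa n^{1/2}\rho^{3/2}A^{-3/4}\Big[\big(\tfrac74-o(1)\big)V_I-\big(\tfrac34+o(1)\big)V_I^*\Big].$$
Multiply by $|I^+|$ and sum over the good cells. Using (17), (18) and $\sum|I^+|V_I^*\le(1+o(1))n\rho^2$, we obtain
$$D(h)\ge(1-o(1))\,\kappa n^{3/2}\rho^{7/2}A^{-3/4},$$
which is (13).

• *Step* 6. We show that the staircase attains (13). Consider a step located near $nt$, and let $m\asymp n^{13/21}$ be its length. Put $s=\lambda_0'(t)/n$ and $V^*(t)=\rho^2\lambda_0'(t)^{2/3}/A$. The mean square of $h$ on the step is $(1+o(1))s^2m^2/12\sim V^*(t)$, so $\|h\|^2\sim n\rho^2$.

The partial sums of $h$ vanish at the ends of the steps and are $O(n^{5/21})$. In (12), the blocks longer than $L$ thus contribute at most
$$C(n/L)\,n^{10/21}/L=O(n^{1/7}\eta^{-2})=o(n^{1/6}).$$
Shorter blocks that start within $2M$ of an end contribute at most $CM\|h\|_\infty^2=o(1)$. Lemma 3 applies to all the others, so
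$$D(h)\le\frac{1+o(1)}n\sum_{2M\le i\le n-2M}\lambda_0'(i/n)\,e_i(h)+o(n^{1/6}).$$

Rescale the index by $m$ from the start of the step, and divide the partial sums of $h$ by $sm^2$. They converge locally uniformly to $K(x)=\{x\}(1-\{x\})/2$, where $\{x\}$ is the fractional part of $x$. Their increments over a lag $u$ are at most $C(u\wedge1)$. By dominated convergence and Parseval's identity, the average of $e_i(h)$ over the step is, uniformly, equivalent to
$$\frac{s^2m^{7/2}}{\sqrt{2\pi}}\int_0^1\!\!\int_0^\infty\frac{(K(x+u)-K(x))^2}{u^{3/2}}\,du\,dx=4\zeta(7/2)\,s^2\Big(\frac m{2\pi}\Big)^{7/2}\sim\kappa s^{-3/2}V^*(t)^{7/4}.$$
Summing over the steps gives $D(h)\sim\kappa R^{7/2}A^{-3/4}n^{1/6}$, the lower bound coming from the same short blocks.

By (10) and (11), the power against the staircase tends to (1). Using staircases with $R'\downarrow R$, we see that the upper limit of the uniform power is at most (1).

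Conversely, (10), (11) and (13) give the lower bound (1) uniformly on $\|h\|^2=n\rho^2$. Every more distant alternative is of the form $\theta^0+th$, with $t>1$, $\|h\|^2=n\rho^2$ and $\theta^0+h\in\mathcal K$. With probability tending to one uniformly, $T(y^0+h)\ge T(y^0)$. On that event, convexity gives $T(y^0+th)\ge T(y^0+h)$. This completes the proof. □

**5. Proof of Theorem 2.** We write $O^*(\cdot)$ for bounds that hold up to a power of $\log n$. Let $X(u)=W(u)-u^2/2$, and let $U$ be the location of its maximum. Then $U$ has the same law as $Z$; we denote its density by $\psi$.

LEMMA 4. *Let $r\asymp n^{-1/54}$, $\varepsilon\asymp r^4$ and $H(u)=\varepsilon\cos(u/r^2+\varphi)$, where $\varphi$ is uniform on $[0,2\pi]$ and independent of $W$. Let $U_H$ be the location of the maximum of $X+H$. Then, uniformly for $|x|\le\log n$,*
$$\mathbb P(U_H>x)=\mathbb P(U>x)+\tfrac14\varepsilon^2r\,x\psi(x)+O^*(r^{10}).$$

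PROOF. We start from the heat equation description of Chernoff [3] and Groeneboom [7], and add a boundary layer expansion. Let
$$F(x,z)=\mathbb P\Big(\sup_{u\ge x}(X(u)-X(x))\le z\Big),\qquad \mathcal L=\partial_x+x\partial_z+\tfrac12\partial_z^2 .$$
Then $\mathcal LF=0$ for $z>0$, and $F(x,0)=0$. Comparison with a linear drift gives $1-F\le\exp(-2z+(1-x)_+^2)$.

By the standard interior and boundary estimates for parabolic equations, $F$ is smooth up to $z=0$. Each of its derivatives is bounded by a power of $1+|x|$ times $C\min\{1,\exp(-2z+(1-x)_+^2)\}$. We extend $F$ to $z<0$ by its Taylor polynomial in $z$ of a large fixed degree.

Put $f=\partial_zF$, $g(x)=f(x,0)$ and $\Gamma=(\partial_x+z-x^2/2)f$. Both $\partial_z$ and $\partial_x+z-x^2/2$ commute with $\mathcal L$, so $\mathcal Lf=\mathcal L\Gamma=0$ for $z\ge0$. The equation at $z=0$ gives $\partial_zf(x,0)=-2xg(x)$.

A subscript $\pm$ will denote evaluation at $(\pm x,z)$. The one-sided suprema at $x$ are independent, so $\mathbb P(U>x)=\int_0^\infty F_-f_+\,dz$. Differentiating in $x$, using the equation and integrating by parts, we obtain
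$$\psi(x)=\tfrac12g(x)g(-x),\qquad\frac d{dx}\int_0^\infty f_-f_+\,dz=-2x\psi(x).\tag{19}$$

*The boundary layers.* Fix $\varphi$, and set $\vartheta=x/r^2+\varphi$ and $\gamma=1-i$, so that $\gamma^2=-2i$. Given $k\in\{1,2\}$ and smooth boundary data $a_0(x)$, define polynomials $a_j$ in $z$ by
$$\sqrt k\,\gamma\,\partial_za_{j+1}=\big(\partial_x+\tfrac12\partial_z^2-z-\tfrac12x^2\big)a_j,\qquad a_{j+1}(x,0)=0 .$$
Let
$$B_k=e^{-xz-\sqrt k\gamma z/r}\sum_{j=0}^{10}r^ja_j .$$
Substitution shows that $\mathcal L(e^{ik\vartheta}B_k)=O^*(r^{10})$ for $|x|=O(\log n)$ and $z\ge-\varepsilon$, provided $a_0$ and its derivatives are $O^*(1)$.

For $B_1$ take $a_0=-g$. Then
$$b_1(x):=\partial_zB_1(x,0)=(\gamma/r+x)\,g(x)-(r/\gamma)\,\Gamma(x,0)+O^*(r^2).$$
For $B_2$ take $a_0=(xg-b_1)/2$, which is $O^*(1/r)$ together with its derivatives. Define
$$\tilde F=F+\varepsilon^2Y+\varepsilon\operatorname{Re}(e^{i\vartheta}B_1)+\varepsilon^2\operatorname{Re}(e^{2i\vartheta}B_2),\qquad Y=-\frac f{2r}+\frac{r\Gamma}4 .$$
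Then $\mathcal L\tilde F=O^*(r^{10})$ in the same region.

Expand $\tilde F$ at $z=H(x)=\varepsilon\cos\vartheta$. The terms of order $\varepsilon$ cancel. The coefficient of $\varepsilon^2$ is
$$\tfrac12(\operatorname{Re}b_1-xg)+Y(x,0)+\operatorname{Re}\Big[e^{2i\vartheta}\Big(\tfrac12(b_1-xg)+B_2(x,0)\Big)\Big]=O^*(r^2),$$
because $\operatorname{Re}\gamma=1$ and $\operatorname{Re}(1/\gamma)=1/2$. The remainder is $O^*(\varepsilon^3/r^2)$. Hence $\tilde F(x,H(x))=O^*(r^{10})$.

*Comparison.* Let $F^H(x,\cdot)$ be the distribution function, given $\varphi$, of $\sup_{u\ge x}(X(u)-X(x)+H(u))$. For $z\ge H(x)$, it is the probability that the diffusion $z-X(u)+X(x)$ never falls below $H(u)$. The space-time generator of this diffusion is $\mathcal L$.

Apply Itô's formula to $\tilde F$ until the diffusion hits $H$ or $u=3\log n$. At the latter time the diffusion exceeds $\log^2n$, except with negligible probability. There, both $F^H$ and $\tilde F$ differ from one by a negligible amount. It follows that
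$$\sup_{z\ge H(x)}|F^H(x,z)-\tilde F(x,z)|=O^*(r^{10}),\qquad|x|\le\log n.\tag{20}$$
The same holds for the supremum over $u\le x$, with $(x,\vartheta)$ replaced by $(-x,-\vartheta)$. Denote the two approximations by $\tilde F_+$ and $\tilde F_-$.

*Averaging over the phase.* Write $[u,v]=u\,\partial_zv-v\,\partial_zu$. The functions $\tilde F_\pm$ have total variation $O^*(1)$ in $z$. Independence of the one-sided suprema, (20) and integration by parts give
$$\mathbb P(U_H>x\mid\varphi)=\frac12+\frac12\int_{H(x)}^\infty[\tilde F_-,\tilde F_+]\,dz+O^*(r^{10}).$$
The integrand is $O^*(r^{10})$ at $z=H(x)$, and its derivative is $O^*(\varepsilon)$ for $|z|\le\varepsilon$. We may therefore replace the lower limit by zero, at a cost $O^*(\varepsilon^3)$.

Now average over $\varphi$. Products of different harmonics vanish. The terms quadratic in $Y$ or in $B_2$ are $O^*(\varepsilon^4/r^2)$. The term containing only $F$, together with the constant $1/2$, gives $\mathbb P(U>x)$. Two contributions remain.

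The terms linear in $Y$ give, after integration by parts and by (19),
$$\varepsilon^2\int_0^\infty(Y_-f_+-Y_+f_-)\,dz=-\frac{\varepsilon^2r}4\,\frac d{dx}\int_0^\infty f_-f_+\,dz=\frac{\varepsilon^2r}2\,x\psi(x).$$
Note that the large term $f/(2r)$ has cancelled.

The two first harmonics share the factor $e^{-\gamma z/r}$, which can be taken out of the bracket. Their contribution is
$$\begin{aligned}\frac{\varepsilon^2}4\operatorname{Re}\int_0^\infty[B_{1,-},B_{1,+}]\,dz&=\frac{\varepsilon^2}4\,\big(-2xg(x)g(-x)\big)\operatorname{Re}\frac r{2\gamma}+O^*(\varepsilon^2r^2)\\&=-\frac{\varepsilon^2r}4\,x\psi(x)+O^*(r^{10}).\end{aligned}$$
Adding the two contributions proves the lemma. □

We turn to the theorem. Lemma 2 applies to (2), whatever the phase. Let $\Delta(t)$ be the value of $n^{p/3}|\hat\lambda_n(t)-\lambda_0(t)|^p$ for the data $\theta+\xi$, minus its value for the data $\theta^0+\xi$. Let $t_n=Cd\log n$, with $C$ large.

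• *Step* 1. We show that only the mean of $\int\Delta$ matters. The two estimators differ by at most $\rho$ in the supremum norm. With $k=\lceil nt\rceil$, Lemma 2(i) then gives
$$(\mathbb E\Delta(t)^2)^{1/2}\le Cn^{1/3}\rho\,\big(1+n^{1/3}(k\wedge(n+1-k))^{-1/2}\big)^{p-1}.$$
Since $p<3$, the integral of $\mathbb E|\Delta(t)|$ outside $[t_n,1-t_n]$ is $O(d\log n)$.

By Lemma 2(ii), the covariance of $\Delta(t)$ and $\Delta(t')$ is negligible when $|t-t'|>3M/n$. The integral of $\Delta$ over $[t_n,1-t_n]$ therefore has variance $O(n^{2/3}\rho^2M/n)=o(n^{-1/3})$. Thus, uniformly in the phase,
$$J_p(\theta+\xi)-J_p(\theta^0+\xi)=\int_{t_n}^{1-t_n}\mathbb E\Delta(t)\,dt+o_{\mathbb P}(n^{-1/6}).\tag{21}$$

• *Step* 2. We average the integral in (21) over a uniform phase. Fix $t\in[t_n,1-t_n]$ and $|x|\le\log n$. Put $b=\lambda_0'(t)$ and $a=\lambda_0(t)+x(b/n)^{1/3}$. Then $\hat\lambda_n(t)>a$ if and only if $v\mapsto av-S_v$ attains its maximum only at indices $v<k$.

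Substitute $v=k+(x-u)(n/b)^{2/3}$ and embed the partial sums of $\xi$ in a Brownian motion. Up to an additive constant, $(b/n)^{1/3}(av-S_v)$ becomes $X(u)+H(u)$, with a uniform phase and
$$r^2=\rho n^{1/3}b^{2/3}/\beta,\qquad\varepsilon=\rho^2n^{2/3}b^{1/3}/\beta .$$
By (A) and the Brownian modulus of continuity, the error, including discretization, is $O^*(n^{-\nu/3})$ on $|u|\le3\log n$, outside an event of negligible probability. Both the discrete and the continuous maximizers lie in this range outside such an event; for the discrete one this follows from Lemma 2(i).

Apart from these events, $\{\hat\lambda_n(t)>a\}$ and $\{U_H>x\}$ can differ only if the two one-sided suprema of $X+H$ at $x$ are within $O^*(n^{-\nu/3})$ of each other. By (20) and $\partial_z\tilde F=O^*(1)$, this has probability $O^*(n^{-\nu/3}+r^{10})$. The same argument applies under the null, with $H=0$.

We have $\nu>1/2$ and $r^{10}\asymp n^{-5/27}$, so these errors are smaller than $n^{-1/6}$ by a power of $n$. Integrate the expansion of Lemma 4 against $p|x|^{p-1}\operatorname{sign}(x)$, using Lemma 2(i) for $|x|>\log n$. Uniformly in $t$, the phase average of $\mathbb E\Delta(t)$ is
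$$b^{p/3}\,\frac{p\,\varepsilon^2r}4\,\mathbb E|Z|^p+o(n^{-1/6}).$$

Since $\varepsilon^2r=n^{-1/6}R^{9/2}\beta^{-5/2}b$, the phase average of the integral in (21) is $n^{-1/6}(\Delta_p+o(1))$. This integral is a continuous function of the phase, so it equals its average at some $\varphi_n$. The theorem follows from (21). □

**6. Proof of the results of Section 3.**

6.1. *Proof of Proposition* 1. Cut $\{1,\dots,n\}$ into $O(n^{2/5})$ intervals of length $O(n^{3/5})$, such that the first and last are singletons and neighboring lengths have bounded ratios. This is achieved by letting the lengths double near each end. Let $P$ average over these intervals, and reject when $\|P(y-\theta^0)\|^2$ exceeds its chi-square quantile.

On an interior interval, $\theta$ lies between its averages over the two neighboring intervals. Hence $|h_k|$ is at most the sum of the absolute averages of $h$ over these neighbors, plus $Cn^{-2/5}$. Summing squares gives
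$$\|h\|^2\le C\|Ph\|^2+Cn^{1/5}.$$
If $n^{2/5}\rho_n\to\infty$, the noncentrality $\|Ph\|^2$ is therefore, uniformly, of larger order than the square root of the number of degrees of freedom. Chebyshev's inequality concludes. □

6.2. *Proof of Proposition* 2. By [10], the errors can be coupled with standard Gaussian variables $\xi_i'$ so that
$$\delta_n:=\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|=o_{\mathbb P}(n^{1/6}).$$
The gradient of $T$ is twice a difference of monotone vectors. Convexity and summation by parts thus give
$$|T(\theta+\xi)-T(\theta+\xi')|\le C\delta_n\big(1+\|\Pi(\theta+\xi)\|_\infty+\|\Pi(\theta+\xi')\|_\infty\big).$$
The extreme coordinates of $\Pi(y)$ are averages of $y$ over an initial or a final segment. By the strong law of large numbers, both norms are at most $B+O_{\mathbb P}(1)$, uniformly in $\theta$. The two statistics therefore differ by $o_{\mathbb P}(n^{1/6})$, uniformly. Such an error does not affect the argument in Step 6 of Section 4, and the staircases satisfy $\|\theta\|_\infty\le B$. □
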